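\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\title{\LARGE \bf An elementary stability proof for simulation-based optimisation with ODE-type steady state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fitting an ordinary differential equation (ODE) model to equilibrium data leads to an optimisation problem with steady state constraints. Fiedler, Theis and Hasenauer solve such problems by simulating an auxiliary ODE, and derive its local exponential stability from singular perturbation theory. This article gives an elementary proof: one explicit norm decreases along the trajectories, by the triangle inequality. No singular perturbation, linearisation or converse Lyapunov theorem is needed, and every positive retraction factor is covered. The original statement requires strict convexity to be understood as positive definiteness of the reduced Hessian, and we show that this condition is necessary. Under strict convexity in the literal sense, the same inequality gives asymptotic stability. Two examples show that the conclusions are sharp.
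\end{abstract}

%%%%
\section{Introduction}

Many biological and technical processes are observed only after they have equilibrated. Their parameters then have to be inferred from a steady state for which no formula is available. We consider a model
\begin{equation}
\frac{dx}{dt} = f(\theta,x),
\label{eq:model}
\end{equation}
with state $x \in \mathbb{R}^{n_x}$ and parameters $\theta \in \mathbb{R}^{n_\theta}$, and the problem
\begin{equation}
\begin{aligned}
\min_{\theta,x} &\; J(\theta,x)\\
\mathrm{s.t.} &\; f(\theta,x) = 0,
\end{aligned}
\label{eq:problem}
\end{equation}
with a differentiable objective function $J$. Fiedler, Theis and Hasenauer~\cite{FTH} proposed to solve~\eqref{eq:problem} by simulating a gradient flow, which is pulled towards the steady state manifold by a retraction term $\lambda f$. The method was developed further in~\cite{Fiedler2016,Boiger}. The main result, \cite[Theorem~3.1]{FTH}, states that a local minimum is a locally exponentially stable steady state of this flow for all sufficiently large $\lambda$, provided that the model is exponentially stable and the objective is strictly convex along the manifold.

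The original proof verifies the hypotheses of a singular perturbation theorem~\cite[Theorem~11.4]{Khalil}, which in turn rests on two converse Lyapunov theorems. The simplest alternative known to us is contained in the work of Picallo, Bolognani and D\"orfler on sensitivity conditioning~\cite[Proposition~2 and Corollary~1]{PBD}. They compute the Jacobian of the coupled system, bring it to block triangular form by a similarity transformation, and use the equivalence between exponential stability of a system and of its linearisation~\cite[Corollary~4.3]{Khalil}. Applied to the method of~\cite{FTH}, this already covers every $\lambda>0$ and identifies the rate. It is inconclusive at a degenerate minimum. That case falls under a second, longer argument~\cite[Proposition~3]{PBD}, which combines a contraction metric, a Krasovskii function, a converse Lyapunov theorem and input-to-state stability. Direct estimates with a restriction on the gains are available for bilevel optimisation~\cite[Theorem~1]{Chen} and for contracting two-time-scale systems~\cite{Cothren}.

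In the following, we obtain both cases from a single inequality, without invoking any stability theorem. Beyond calculus, we use only the basic theory of ODEs: existence, uniqueness and continuation of solutions, and their differentiability with respect to the initial value. The contribution is this proof, and its individual devices are not new. The deviation from the manifold is used as a coordinate in~\cite{FTH}, and the product bound for the sensitivity error appears in~\cite{Chen}. The cascade viewpoint is that of~\cite{PBD}. The norm combines a standard renorming from semigroup theory~\cite{Pazy} with the weighting used for cascades in contraction theory~\cite{Sontag}.

One point in the original statement needs care. Strict convexity, taken literally, does not imply exponential stability (Section~\ref{sec:ex1}). We prove exponential stability when the Hessian of the objective along the manifold is positive definite, and show that it fails otherwise. The proof therefore covers every instance in which the conclusion of~\cite[Theorem~3.1]{FTH} is true.

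%%%%
\section{Geometry near a stable steady state} \label{sec:geometry}

We write $\Vert\cdot\Vert$ for the Euclidean norm. Let $x_s(\theta)$ be a continuously differentiable branch of steady states, and set
\begin{equation*}
x^* = x_s(\theta^*), \qquad S(\theta) = \frac{\partial x_s}{\partial \theta}, \qquad A = \nabla_x f(\theta^*,x^*).
\end{equation*}
In this section we suppose that $f$ has Lipschitz first derivatives near $(\theta^*,x^*)$, and that for $\theta=\theta^*$ the solutions of~\eqref{eq:model} starting near $x^*$ satisfy
\begin{equation}
\Vert x(t)-x^*\Vert \leq k e^{-\gamma t}\Vert x(0)-x^*\Vert, \quad t \geq 0,
\label{eq:decay}
\end{equation}
with constants $k,\gamma>0$. An estimate of this form is what we mean by local exponential stability with rate $\gamma$.

The derivative of $x(t)$ with respect to $x(0)$ at $x^*$ solves the sensitivity equation $\dot X = AX$, $X(0)=I$, and so equals $e^{tA}$. Inserting $x(0) = x^*+hv$ in~\eqref{eq:decay}, dividing by $h$ and letting $h \downarrow 0$ thus gives
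\begin{equation}
\Vert e^{tA}v\Vert \leq k e^{-\gamma t}\Vert v\Vert .
\label{eq:lindecay}
\end{equation}
Consequently, $N(v) := \sup_{t\geq 0} e^{\gamma t}\Vert e^{tA}v\Vert$ is a norm with
\begin{equation}
\Vert v\Vert \leq N(v) \leq k\Vert v\Vert
\qquad\text{and}\qquad
N(e^{hA}v) \leq e^{-\gamma h}N(v), \quad h \geq 0.
\label{eq:norm}
\end{equation}
The last inequality holds because $e^{\gamma h}N(e^{hA}v)$ is the same supremum restricted to $t \geq h$.

By~\eqref{eq:lindecay}, $A$ is invertible, as $Av=0$ implies $e^{tA}v=v$. Near $(\theta^*,x^*)$, the Moore--Penrose pseudoinverse in
\begin{equation*}
\hat S(\theta,x) := -(\nabla_x f)^+\,\nabla_\theta f
\end{equation*}
is therefore an ordinary inverse, and $\hat S$ is Lipschitz. Differentiating $f(\theta,x_s(\theta))=0$ shows that, for $\theta$ near $\theta^*$,
\begin{equation}
\hat S(\theta,x_s(\theta)) = S(\theta).
\label{eq:S}
\end{equation}

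%%%%
\section{Stability of optimisation with steady state constraints}

In this section, we recall the method and the hypotheses of~\cite{FTH} and prove the stability theorem.

\subsection{The simulation-based method.}

The method simulates the system
\begin{equation}
\begin{aligned}
\frac{d\theta}{dr} &= -g(\theta,x)\\
\frac{dx}{dr} &= -\hat S(\theta,x)\,g(\theta,x) + \lambda f(\theta,x),
\end{aligned}
\label{eq:optimiser}
\end{equation}
in which $\lambda$ is the retraction factor and $g := \nabla_\theta J + \hat S^T\nabla_x J$ is the column vector denoted by $(dJ/d\theta)^T$ in~\cite{FTH}. We call $\Phi(\theta) := J(\theta,x_s(\theta))$ the reduced objective. The chain rule and~\eqref{eq:S} give
\begin{equation}
g(\theta,x_s(\theta)) = \nabla\Phi(\theta).
\label{eq:g}
\end{equation}

\subsection{Analysis of the simulation-based method.}

Let $(\theta^*,x^*)$ be a local minimum of~\eqref{eq:problem}. The four hypotheses of~\cite{FTH} are as follows, with constants $c,\zeta>0$.

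\begin{assumption} \label{as:root}
For $\Vert\theta-\theta^*\Vert \leq c$, the function $f(\theta,\cdot)$ has an isolated zero $x_s(\theta)$, and $x_s(\theta^*)=x^*$.
\end{assumption}

\begin{assumption} \label{as:stable}
These zeros are locally exponentially stable for~\eqref{eq:model}, with constants independent of $\theta$.
\end{assumption}
We need this only at $\theta=\theta^*$, where it is the estimate~\eqref{eq:decay}.

\begin{assumption} \label{as:convex}
The reduced objective $\Phi$ is strictly convex for $\Vert\theta-\theta^*\Vert \leq c$.
\end{assumption}

\begin{assumption} \label{as:smooth}
For $\Vert\theta-\theta^*\Vert \leq c$ and $\Vert x-x_s(\theta)\Vert<\zeta$, all partial derivatives of $f$, $g$ and $x_s$ of order at most two exist and are bounded.
\end{assumption}
Near the minimum, $f$, $g$, $x_s$ and their first derivatives are then Lipschitz. Hence Section~\ref{sec:geometry} applies, and~\eqref{eq:optimiser} has unique local solutions. By~\eqref{eq:g}, $\Phi$ is twice continuously differentiable near its local minimiser $\theta^*$. We write $H := \nabla^2\Phi(\theta^*)$.

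\begin{theorem} \label{thm:main}
Suppose that Assumptions~\ref{as:root}--\ref{as:smooth} hold, and let $\lambda>0$.
\begin{itemize}
\item[(i)] The minimum $(\theta^*,x^*)$ is a locally asymptotically stable steady state of~\eqref{eq:optimiser}.
\item[(ii)] If $H$ is positive definite, with smallest eigenvalue $\mu$, then $(\theta^*,x^*)$ is locally exponentially stable with every rate $0<\alpha<\min\{\mu,\lambda\gamma\}$.
\end{itemize}
\end{theorem}

\begin{proof}
We may take $\theta^*=0$. Let $\Delta = x-x_s(\theta)$. This change of variables is locally Lipschitz in both directions, so it preserves stability and rates. It turns~\eqref{eq:optimiser} into
\begin{equation}
\begin{aligned}
\frac{d\theta}{dr} &= -\nabla\Phi(\theta) + E_1, &\qquad E_1 &= \nabla\Phi - g,\\
\frac{d\Delta}{dr} &= \lambda A\Delta + E_2, & E_2 &= \lambda(f-A\Delta) + (S-\hat S)\,g.
\end{aligned}
\label{eq:split}
\end{equation}
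By~\eqref{eq:g}, $\Vert E_1\Vert \leq L\Vert\Delta\Vert$, where $L$ is a Lipschitz constant of $g$. Moreover, $E_2 = o(\Vert\Delta\Vert)$ as $(\theta,\Delta)\to 0$. Indeed,
\begin{equation*}
f-A\Delta = \int_0^1 \big(\nabla_x f(\theta,x_s(\theta)+s\Delta)-A\big)\Delta\,ds = o(\Vert\Delta\Vert),
\end{equation*}
while $S-\hat S = O(\Vert\Delta\Vert)$ by~\eqref{eq:S}, and $g \to \nabla\Phi(0)=0$.

Fix $0<\alpha<\lambda\gamma$ and define the norm
\begin{equation*}
V(\theta,\Delta) := \varepsilon\Vert\theta\Vert + N(\Delta), \qquad \varepsilon := \frac{\lambda\gamma-\alpha}{L+k}.
\end{equation*}
On a small ball $\{V\leq\delta\}$ we have $\Vert E_2\Vert \leq \varepsilon\Vert\Delta\Vert$, and hence, by~\eqref{eq:norm},
\begin{equation}
V(E_1,E_2) \leq \varepsilon(L+k)\Vert\Delta\Vert \leq (\lambda\gamma-\alpha)N(\Delta).
\label{eq:error}
\end{equation}
In a short time $h>0$, a solution of~\eqref{eq:split} moves from $(\theta,\Delta)$ to
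\begin{equation*}
\big(\theta-h\nabla\Phi(\theta),\; e^{h\lambda A}\Delta\big) + h\,(E_1,E_2) + o(h).
\end{equation*}
Here $\Vert\theta-h\nabla\Phi(\theta)\Vert = \Vert\theta\Vert - h\,m(\theta)+o(h)$, with the radial slope $m(\theta) := \theta^T\nabla\Phi(\theta)/\Vert\theta\Vert$ and $m(0):=0$. The triangle inequality, \eqref{eq:norm} and~\eqref{eq:error} now bound the upper right derivative of $V$ along the solution:
\begin{equation}
D^+V \leq -\varepsilon\,m(\theta) - \alpha N(\Delta).
\label{eq:key}
\end{equation}
Both claims follow from~\eqref{eq:key}, because a continuous function $u$ with $D^+u\leq 0$ is nonincreasing.

(i) The function $m$ is continuous, as $\nabla\Phi(0)=0$. Strict convexity gives $m(\theta) \geq (\Phi(\theta)-\Phi(0))/\Vert\theta\Vert>0$ for $\theta\neq 0$. Thus $V$ does not increase along solutions starting in $\{V<\delta\}$. They exist for all $r\geq 0$, and the origin is a stable steady state. If $V$ stayed above some $v>0$, compactness of $\{v\leq V\leq\delta\}$ would give $D^+V\leq -w$ for a constant $w>0$, and $V$ would become negative. Hence $V\to 0$.

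(ii) Let also $\alpha<\mu$. Since $\nabla\Phi(\theta)=H\theta+o(\Vert\theta\Vert)$, we have $m(\theta)\geq\alpha\Vert\theta\Vert$ if $\delta$ is small enough. Then~\eqref{eq:key} gives $D^+V\leq-\alpha V$, and so $V(r)\leq e^{-\alpha r}V(0)$. As $V$ is a norm, this is exponential stability with rate $\alpha$.
\end{proof}

Part~(ii) is the conclusion of~\cite[Theorem~3.1]{FTH} with threshold $\lambda^*=0$. Its condition on $H$ excludes no case in which that conclusion holds.

\begin{proposition} \label{prop:necessary}
Suppose that Assumptions~\ref{as:root}--\ref{as:smooth} hold. If $(\theta^*,x^*)$ is locally exponentially stable for~\eqref{eq:optimiser} for some $\lambda$, then $H$ is positive definite.
\end{proposition}

\begin{proof}
If $\theta(r)$ solves $d\theta/dr=-\nabla\Phi(\theta)$ near $\theta^*$, then $(\theta(r),x_s(\theta(r)))$ solves~\eqref{eq:optimiser}, by~\eqref{eq:S} and~\eqref{eq:g}. As $x_s$ is Lipschitz, $\theta^*$ is locally exponentially stable for this gradient flow. The step from~\eqref{eq:decay} to~\eqref{eq:lindecay}, applied to the gradient flow, gives $e^{-rH}\to 0$ as $r\to\infty$. The symmetric matrix $H$ therefore has only positive eigenvalues.
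\end{proof}

\subsection{Analysis of several experimental conditions.}

Data collected under inputs $u_1,\ldots,u_p$ lead to constraints $f(\theta,x^i,u_i)=0$ for $i=1,\ldots,p$. As in~\cite{FTH}, these are stacked into one model. For fixed $\theta$ its blocks are uncoupled. If block $i$ satisfies~\eqref{eq:decay} with constants $k_i$ and $\gamma_i$, the stacked model does so with $k=\max_i k_i$ and $\gamma=\min_i\gamma_i$. Theorem~\ref{thm:main} then applies, with the convexity and smoothness hypotheses imposed on the stacked problem.

%%%%
\section{Example~1: A degenerate minimum} \label{sec:ex1}

In this section, we show that the literal hypotheses do allow a singular $H$, so that the two parts of Theorem~\ref{thm:main} have to be distinguished.

\subsection{Model and optimisation problem.}

Consider the scalar model and objective
\begin{equation}
\frac{dx}{dt}=\theta-x, \qquad J(\theta,x)=\tfrac14x^4.
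\label{eq:example}
\end{equation}
Here $x_s(\theta)=\theta$, $k=\gamma=1$, $\hat S=1$ and $g=x^3$. The reduced objective $\Phi(\theta)=\theta^4/4$ is strictly convex, and all four assumptions hold at the minimum $(0,0)$.

\subsection{Convergence behaviour.}

System~\eqref{eq:optimiser} becomes $d\theta/dr=-x^3$, $dx/dr=-x^3+\lambda(\theta-x)$. For every $\lambda$ it has the solutions
\begin{equation*}
\theta(r)=x(r)=\frac{\theta_0}{\sqrt{1+2\theta_0^2r}},
\end{equation*}
which do not decay exponentially for any $\theta_0\neq 0$. The step of the original proof that needs a positive definite Hessian is its property~(iv), the exponential stability of the reduced system.

%%%%
\section{Example~2: A least squares objective}

To assess the rate in Theorem~\ref{thm:main}, we keep the model in~\eqref{eq:example} and take $J=\mu x^2/2$ with $\mu>0$. Then $H=\mu$ and $\gamma=1$, and~\eqref{eq:split} is the linear system
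\begin{equation*}
\frac{d\theta}{dr}=-\mu(\theta+\Delta), \qquad \frac{d\Delta}{dr}=-\lambda\Delta.
\end{equation*}
We have $\Delta(r)=\Delta_0e^{-\lambda r}$, and $\theta(r)=\theta_0e^{-\mu r}$ if $\Delta_0=0$. No rate above $\min\{\mu,\lambda\gamma\}$ is therefore possible. For $\lambda=\mu$ the solution is $\theta(r)=(\theta_0-\mu\Delta_0r)e^{-\mu r}$, so the rate $\min\{\mu,\lambda\gamma\}$ itself can fail.

%%%%
\section{Discussion and Outlook}

Near a minimum, the simulation-based optimiser consists of a gradient flow and a stable linear system, coupled by two error terms. The error in the parameter equation is made small by the weight $\varepsilon$. The error in the state equation is small already, since the sensitivity error is multiplied by a gradient that vanishes at the minimum. Because the estimate is made for a norm rather than a quadratic form, no cross terms arise.

The simplification concerns the complete argument, including what it quotes. If the linearisation theorem is granted and only part~(ii) is wanted, the matrix calculation in~\cite{PBD} also takes just a few lines. With the same allowance, our proof could stop after its first paragraph, as the linear part of~\eqref{eq:split} is already triangular. The remaining lines replace that theorem, and they also replace the separate converse Lyapunov and input-to-state stability argument needed at degenerate minima.

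The result is local, and the ball on which~\eqref{eq:key} is established depends on $\lambda$. We have not studied how the region of attraction changes with the retraction factor, or how the method behaves when the minimisers form a continuum. Both questions matter for parameter estimation in practice.

\end{document}
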